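# Tight Limits of White Space Redistribution for Stacked Power Density in 3D Integrated Circuits

Claude

*Autonomous unpublished manuscript*

***Abstract*—White space redistribution cools a three-dimensional integrated circuit by moving blocks while the topology of every layer stays fixed. We determine what it can achieve in the worst case, in the vertical heat flow model of Chen, Zhou, and Dick, with real coordinates and no limit on motion. Suppose that $n$ blocks of power density at most 1 and total power $\mu\le1$ lie on any number of unit-square layers, and that the outline is enlarged to side $1+\delta$ for a fixed $\delta\in(0,1]$. We prove that the best attainable peak is $\Theta(1+(\mu\log^2n)^{1/3})$ in the worst case. Keeping the topology therefore costs a worst-case factor $\Theta(\log^{2/3}n)$ over floorplanning again. The lower bound comes from slicing floorplans in which an arbitrarily small fraction of each layer is hot, yet $\lceil L/A\rceil$ of the $L$ layers are hot at a common point in every legal placement of a given area $A$. Thin blocks are essential: for bounded aspect ratios, the cost is a constant factor. The upper bounds are existence results.**

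## I. Introduction

In a three-dimensional (3D) integrated circuit (IC), blocks on different layers can overlap, and their power densities then add. A common remedy is to enlarge the outline and use the new white space to separate hot blocks. The topology of each layer, such as its sequence pair [1], is left unchanged. One might expect this to succeed whenever hot blocks are small and occupy little area. We show that it can fail, and we determine by how much.

White space has been redistributed to reduce wire length [2] and to make room for thermal vias [3], [4]. Chen, Zhou, and Dick [5] redistribute it to reduce temperature. Their inter-layer phase considers only vertical heat flow. The temperature rise above a point $z$ is then

$$T(z)=\sum_{i:\ \text{block } i\text{ covers } z} d_i, \tag{1}$$

where $d_i$ is the power density of block $i$, weighted by its thermal resistance to the ambient. Their dynamic program is optimal for one layer and one axis at a time. It gives no bound on what moving all layers along both axes could achieve.

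Chu and Wong [6] give provable guarantees for thermal placement. However, they permute equal cells freely on a single layer.

The flexibility of one fixed topology has been studied as area universality. Eppstein et al. [7] show that any prescribed areas can be realized while the order of the cut segments is preserved. Felsner [8] extends this to areas measured by a density function, which is the closest earlier result to our upper bound. His theorem concerns one layer and a density given in advance. In a stack, blocks are rigid and the layers create obstacles for one another.

The closest earlier lower bounds concern job shops. Feige and Scheideler [9], and later Mastrolilli and Svensson [10], use jobs of widely separated frequencies that cannot be interleaved. Their operations move along one axis, whereas blocks can escape along two.

Our contribution is a matching pair of bounds for model (1), when the outline is enlarged by a fixed factor and the normalized total power is at most 1. Section II constructs stacks whose hot blocks no redistribution can separate. It borrows separated frequencies from [9], and rectangles of equal area and varying shape from discrepancy theory [11]. Sections III and IV show that no stack is worse by more than a constant factor. They use entropy splitting [12], shifted grids [13], and list scheduling [14]. The new tools are a gadget that stays effective under motion along both axes, and a continuous reservation procedure that lets a fixed-point argument place all layers at once.

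## II. Lower Bound with Multi-Scale Slicing Floorplans

This section formulates the problem and gives the construction. The matching upper bound is developed in Sections III and IV.

### II.A. Problem Formulation

A *stack* has $L$ layers and $n$ blocks in total. Block $i$ has width $w_i$, height $h_i$, density $d_i\in[0,1]$, and power $P_i=d_iw_ih_i$. Layer $l$ has total power $\varphi_l$, and $\mu=\sum_l\varphi_l$. Intervals and rectangles are half-open, $|\cdot|$ denotes length or area, and logarithms have base 2.

The *topology* of a layer consists of two partial orders, "left of" and "below." As in a sequence pair, every two blocks of the layer are comparable in exactly one of them. A placement with real lower-left corners $(x_i,y_i)$ is *legal* if $x_i+w_i\le x_j$ whenever $i$ is left of $j$, and $y_i+h_i\le y_j$ whenever $i$ is below $j$. Every layer is assumed to have a legal placement in the unit square. The *peak* of a placement is $\max_zT(z)$.

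*Definition 1:* For $0<\delta\le1$, the *optimum* of a stack is the least peak of a legal placement in a square of side $1+\delta$. We write $T_\delta(n,\mu)$ for the supremum of the optimum over stacks with at most $n$ blocks and total power at most $\mu$.

We impose no motion range. Our lower bounds therefore also hold with the motion range of [5].

A *slicing floorplan* is obtained by recursively cutting a rectangle. Blocks separated by a vertical cut are related by "left of," and blocks separated by a horizontal cut by "below." In any legal placement, the two sides of a cut have disjoint ranges along the corresponding axis. Induction on the cuts gives two facts about every piece of original size $w\times h$.

- (S1) The bounding box of its blocks has width at least $w$ and height at least $h$.
- (S2) A vertical line meets its blocks in total length at most $h$. A horizontal line meets them in total length at most $w$.

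### II.B. A Gadget That Meets Every Large Product Set

Fix integers $b\ge2$ and $C\ge1$, and let

$$K=72C^2b,\qquad s_j=2^{-j}/K,\qquad Q=4bK2^K.$$

The *gadget* is the following slicing floorplan of the unit square.

1. Cut the square horizontally into equal bands $j=1,\dots,K$.
2. Cut band $j$ vertically into equal squares $(j,k)$, for $k=1,\dots,K$.
3. Cut square $(j,k)$ into $2^j$ equal columns, and each column into $2^k$ *modules* of size $s_j\times s_k$.
4. Cut off the left $1/b$ of each module, and then the bottom $1/b$ of that part. This corner block is *hot* and has density 1. The other two blocks have density 0.

The hot area is $b^{-2}$, and every side of a hot block has length at least $s_K/b=4/Q$.

*Definition 2:* In a legal placement, a module is *tame* if its bounding box is at most $C$ times its original size in each direction.

*Lemma 1:* Place the gadget legally in the plane. Let $E$ and $F$ be finite unions of intervals, each contained in an interval of length 1. Suppose that for every hot block $I\times J$, either

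1. $I$ has a subinterval of length $|I|/2$ that misses $E$, or
2. $J$ has a subinterval of length $|J|/2$ that misses $F$.

Then $E\times F$ meets the blocks of tame modules in area at most $18Cb/K$.

*Proof:* We use the standard gap count for porous sets. Assume that $E$ and $F$ are nonempty, and call the components of $\mathbb R\setminus E$ *gaps*. Let $E_j$ consist of the points of $E$ within distance $Cs_j$ of a gap of length at least $s_j/(2b)$.

A bounded gap of length $a$ contributes at most $2Cs_j$ to $|E_j|$, and it does so only when $s_j\le2ba$. Summed over $j$, this is at most $8Cba$. The bounded gaps have total length at most 1. The two unbounded gaps contribute at most $2C\sum_js_j\le Cb$. Hence

$$\sum_j|E_j|\le9Cb.$$

Consider a tame module of band $j$ that satisfies condition 1. Every point of $E$ in the $x$-range of its bounding box belongs to $E_j$. By (S2), a vertical line meets the blocks of band $j$ in length at most $1/K$. Thus $E\times F$ meets the blocks of all such modules in area at most $\sum_j|E_j|/K\le9Cb/K$.

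A horizontal line meets at most one band. So for each $k$, it meets the blocks of all the squares $(j,k)$ in total length at most $1/K$. The same argument therefore applies to condition 2. ■

### II.C. Stacking the Gadgets

To form layer $l$, cut the unit square into $Q^l$ equal columns and each column into $Q^{L+1-l}$ equal pieces. Fill each piece with a scaled copy of the gadget. Copies become narrower and taller as $l$ increases.

*Theorem 1:* This stack has hot area $b^{-2}$ on each layer, all block sides at most $1/Q$, and at most $2^{9KL}$ blocks. Moreover:

1. Every legal placement in a rectangle of area $A$ has peak at least $L(1/A-3/C)$.
2. If $L\le b^2/2$ and the topologies may be changed, then the same blocks, on the same layers, have a placement of peak 1 in a square of side $1+3/Q$.

*Proof:* A gadget has fewer than $12\cdot4^K$ blocks, so $n\le LQ^{L+3}\le2^{9KL}$.

For part 1, put the lower-left corner of the outline at the origin and round its sides up to multiples of $1/Q$. Both sides are at least 1, so the new outline has area $A'\le A(1+1/Q)^2$.

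Let $\tau=Q^{-(L+1)}$. For $0\le l\le L$, divide the outline into *$l$-tiles* of width $Q^{-(l+1)}$ and height $Q^{-(L+1-l)}$. Divide each $l$-tile into full-width *strips* of height $\tau$. On each $l$-tile, let $D_l$ be the largest number of hot blocks of layers $1,\dots,l$ that contain a common strip of that tile. Then $D_0=0$, and the peak is at least $\max D_L$. We show that each layer increases $\int D_l$ by almost 1.

Fix $l\ge1$. Divide the outline into *frames* of the size of a gadget copy on layer $l$. Each frame consists of $Q$ rows, which are $(l-1)$-tiles. It also consists of $Q$ columns, which are $l$-tiles.

Let $t$ be the maximum of $D_{l-1}$ in a frame. A strip of a row meets each column in a strip of that column, so $D_l\ge t$ throughout the frame. Let $E$ be the union of the $x$-ranges of the columns with $D_l=t$. Let $F$ be the union of the $y$-ranges of the rows with $D_{l-1}=t$. Within the frame,

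$$D_l-D_{l-1}=0\ \text{ on }E\times F,\qquad D_l-D_{l-1}\ge1\ \text{ elsewhere.} \tag{2}$$

No hot block $I\times J$ of layer $l$ contains the intersection of such a column with such a row, since that column would then have $D_l\ge t+1$. So either $I$ contains no column range from $E$, or $J$ contains no row range from $F$. The interval $I$ is at least four columns wide, so the intervals of the column grid that lie inside it form at least half of it. The same holds for $J$ and the rows. After scaling the frame to a unit square, Lemma 1 therefore applies to every gadget copy of layer $l$.

At most four copies meet the frame. Indeed, the columns of copies have disjoint $x$-ranges, each at least as wide as the frame by (S1). At most two of them meet the frame, and likewise at most two copies in each. Hence $E\times F$ meets the blocks of tame modules in at most a fraction $72Cb/K=1/C$ of the frame.

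The modules of layer $l$ have disjoint bounding boxes. By (S1), a module that is not tame has a bounding box of more than $C$ times its original area. The blocks of tame modules thus have total area at least $1-A'/C$. Summing (2) over the frames gives

$$\int(D_l-D_{l-1})\ge1-2A'/C.$$

We sum over $l$ and divide by $A'$ to obtain $\max D_L\ge L(1/A'-2/C)$. Since $1/A'\ge1/A-2/Q\ge1/A-1/C$, part 1 follows.

For part 2, let $\epsilon=1/Q\le b^{-2}$. Pack a set of blocks on shelves in order of non-increasing height, closing each shelf when its width reaches 1. Each shelf has width less than $1+\epsilon$. The height of each shelf after the first is at most the block area on the previous shelf. The total height is therefore at most the block area plus $\epsilon$.

Let $s=b^{-2}+\epsilon$, so that $Ls\le1$. Pack the hot blocks of layer $l$ between heights $(l-1)s$ and $ls$. Stack the shelves of its other blocks upward from 0, skipping this range and wasting height less than $\epsilon$. The layer has height at most $1+3\epsilon$, and no two hot blocks overlap. ■

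The peak is an integer, so for given $L$ and $A$, a large enough $C$ forces a peak of $\lceil L/A\rceil$. This is exactly optimal for a square outline of integer side, where the layers can be placed side by side. With four layers and 150% area, as in the experiments of [5], three hot blocks must overlap however small the hot fraction is.

*Corollary 1:* For $n\ge2$ and $0<\mu\le1$, we have $T_\delta(n,\mu)=\Omega(1+(\mu\log^2n)^{1/3})$.

*Proof:* One small hot block gives $T_\delta\ge1$. Let $L=\lfloor c(\mu\log^2n)^{1/3}\rfloor$ for a small absolute constant $c$, and assume that $L\ge1$. Take $C=24$ and $b=\lceil\sqrt{2L/\mu}\,\rceil$. The total power is $L/b^2\le\mu/2$. Since $Lb\le3c^{3/2}\log n$, the stack has at most $n$ blocks. Since $A\le4$, its peak is at least $L/8$. ■

## III. Upper Bound with Fixed-Point Room Allocation

We now consider an arbitrary stack with $\mu>0$. Let $\gamma=\delta/5$. From here on, constants in $O(\cdot)$ depend only on $\delta$.

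Each block will receive a window of possible positions and reserve a place in it. Windows that meet congested regions are enlarged, which moves the other windows and changes their reservations. We resolve this circular dependence with Brouwer's theorem, so every step must be continuous.

### III.A. Window Sizes and Grids

We first recall two known tools, with proofs. The first is a case of entropy splitting [12].

*Lemma 2:* Give some blocks of one layer positive weights $p_i$. There are $\alpha_i,\beta_i\in(0,1]$, continuous in the weights, with $\alpha_i\beta_i=p_i/\sum_jp_j$. The $\alpha_i$ sum to at most 1 on every "left of" chain, and the $\beta_i$ sum to at most 1 on every "below" chain.

*Proof:* Normalize $\sum p_i=1$. Maximize $\prod\alpha_i^{p_i}$ over the nonnegative vectors that satisfy the chain constraints on $\alpha$. The maximizer is positive. It is unique by strict concavity of the logarithm, and hence continuous in $p$. Set $\beta_i=p_i/\alpha_i$.

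A "below" chain $S$ meets each "left of" chain at most once, so its indicator vector is feasible. The derivative of $\sum p_i\log\alpha_i$ toward that vector is $\sum_{i\in S}\beta_i-1$, and it cannot be positive. ■

A family of sets is *laminar* if any two members are disjoint or nested. The second tool is a form of the shifted grid technique [13].

*Lemma 3:* There are $G=O(1)$ laminar families of intervals, called *grids*, and a rounding $h\mapsto\hat h\in[h,(1+\gamma)h]$, such that every interval of length $h\le1$ lies in a grid interval of length $\hat h$. The rounding takes $O(\log n)$ values on $[1/n,1]$, for $n\ge2$.

*Proof:* Fix a large integer $N$. For each pair of integers $N\le\nu<N^2$ and $0\le e<N-1$, form the grid of intervals

$$\nu\Big(\frac e{N-1}+N^{-k}[m,m+1)\Big),\qquad k\ge0,\ m\in\mathbb Z.$$

Since $N^k\equiv1\pmod{N-1}$, an interval of length $\ell=\nu N^{-k}$ starts at every multiple of $\ell/(N-1)$. Let $\hat h$ be the least such length with $\ell-\ell/(N-1)\ge h$. Consecutive lengths have ratio at most $1+1/N$, so $\hat h\le(1+\gamma)h$ for large $N$. ■

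Note that $\hat w\hat h\le2wh$.

### III.B. A Continuous Reservation Procedure

Fix $r\ge1$, $B>0$, and finitely many laminar families of rectangles, called *cells*. There are requests $q=1,\dots,R$. Request $q$ lists $N_q\ge1$ distinct cells of one family, each of area $\kappa_q$, where $\kappa_1\ge\dots\ge\kappa_R$. It has a variable *depth* $f_q\in[0,1]$ and a *volume* $f_q\kappa_q$.

Each family carries three functions on the plane, all initially zero: a *load* $\lambda$, a *main level*, and an *overflow level*. Let $\operatorname{clip}$ denote truncation to $[0,1]$, and define

$$\operatorname{cap}_q(\lambda)=\sum_{k=0}^{\infty}\operatorname{clip}\big(R(\lambda-k)+q\big). \tag{3}$$

This is continuous in $\lambda$ and non-decreasing in both $\lambda$ and $q$. It satisfies $\lambda\le\operatorname{cap}_q(\lambda)\le\lambda+2$. The requests are processed in order, each in its own family.

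1. Add $rf_q/N_q$ to the load on every listed cell.
2. Go through the list, pouring the volume into the main level. Raise the level uniformly on each cell until it reaches $\operatorname{cap}_q(\lambda)$ or the volume runs out.
3. Pour any remainder into the overflow level in the same way, with capacity $B$.

The cells of one list are disjoint. Each earlier cell of the family either contains a current cell or misses it. Thus all three functions are constant on each current cell, and the steps are well defined.

A request is *assigned* to the first cell into which it pours a positive amount, if there is one. Let $U$ be the sum over all families of the final overflow levels.

*Lemma 4:* The procedure has the following properties.

1. $U$ is a linear combination of indicators of listed cells, with coefficients continuous in the depths.
2. $\int U\le\frac1r\sum_qf_q\kappa_q$.
3. If $f_q>0$ and request $q$ is unassigned, then $U\ge B$ on all its cells.
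4. For any point $z$ and any $k$ families, the requests assigned to cells of these families that contain $z$ have total depth at most
$$k(B+7)+3r\sum_{q\text{ lists a cell containing }z}f_q/N_q.$$

*Proof:* Every amount poured is obtained from the depths by linear operations, minima, and (3). This gives property 1. Property 3 follows from step 3.

For property 2, say that a request *overflows* if it has volume left after step 2. Fix a family and a point $z$, and consider the last overflowing request of that family that lists a cell containing $z$. After its step 2, the main level at $z$ is at capacity, so it is at least the load. Hence the load that all overflowing requests add at $z$ is at most the final main level there. Now integrate over $z$ and sum over the families. A request adds load of integral $r$ times its volume, so overflowing requests have at most $1/r$ of the total volume.

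For property 4, fix a family and let $\lambda$ be its final load at $z$. The first positive pour of a request either raises a level by its full depth or fills that level to capacity. Requests of the first kind have total depth at most $(\lambda+2)+B$ at $z$. At most one request fills the overflow level at $z$.

Requests that fill the main level at $z$ do so at distinct positive capacities. We count these capacities. From one request at $z$ to the next, the argument of every term in (3) grows by at least 1. Each term is therefore strictly between 0 and 1 at most once, and so it increases at most twice. At most $\lambda+2$ terms are ever nonzero. Thus there are at most $2(\lambda+2)$ such requests, each of depth at most 1.

The family contributes at most $3\lambda+B+7$. Summing over the $k$ families proves property 4. ■

### III.C. Allocating All Layers Simultaneously

*Definition 3:* A *room system* gives each block a rectangle at least as wide and as tall as the block, such that these rectangles obey the topologies.

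Placing every block anywhere in its room gives a legal placement.

Declare some blocks of positive density *active*. For an active block $i$ on layer $l$, let

$$m_i=\frac{\gamma^2P_i}{4\varphi_l}.$$

For a rectangle $W$, let $W^{+i}$ be $W$ extended by $\gamma w_i$ to the left, $(1+\gamma)w_i$ to the right, $\gamma h_i$ downward, and $(1+\gamma)h_i$ upward. Let $g=2G^2$.

*Lemma 5:* Fix $r\ge1$ and finitely many laminar families of cells. For every active $i$ and every rectangle $W$ with $|W|\ge m_i$, suppose we are given a list of distinct cells from one family. Suppose these cells have area $r\hat w_i\hat h_i$, lie in $W^{+i}$, and cover at least $1/g$ of $W$.

Then there is a room system in a square of side $1+4\gamma$ in which each active block has one of its listed cells inside its room, with the following property. For any point $z$ and any $k$ families, the blocks whose cells belong to these families and contain $z$ have total density

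$$O\big(k(1+\mu)+r^2\mu\big).$$

*Proof:* Let $\Pi$ be the set of weights $p_i\ge2m_i$ on the active blocks that sum to at most $\gamma^2$ on each layer. The $2m_i$ sum to at most $\gamma^2/2$ on each layer, so $\Pi$ is nonempty, compact, and convex.

For $p\in\Pi$, apply Lemma 2 on each layer. Block $i$ will have a *window* $W_i$ of size $\gamma\alpha_i\times\gamma\beta_i$. Thus $|W_i|\ge p_i\ge2m_i$, and both sides lie in $[2m_i/\gamma,\gamma]$.

Choose $\sigma>0$, independent of $p$, with $2n\sigma\le\gamma$. Take it so small that moving each side of $W_i$ by at most $\sigma$ gives a rectangle whose symmetric difference with $W_i$ has area at most $\xi_i=m_i/(g+1)$.

The room of an active block is $W_i^{+i}$ with a margin $\sigma$ on every side. The room of any other block has the size of that block. Position the rooms, and with them the windows, as far left and down as the topology allows. The coordinates are longest chain lengths, so they are continuous in $p$. The rooms fit in a square of side $(1+2\gamma)+\gamma+2n\sigma\le1+4\gamma$.

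Next we turn the windows into requests. Identify rectangles with points of $\mathbb R^4$ by the coordinates of their sides. Fix a locally finite triangulation of $\mathbb R^4$ whose simplices have diameter at most $\sigma$. For a vertex $v$, let $\omega_{iv}(p)$ be five times the barycentric coordinate of $W_i$ at $v$, truncated at 1. These weights are continuous. For each $i$, they sum to at most 5, and one of them equals 1.

If $\omega_{iv}(p)>0$, then $v$ is a rectangle whose sides are within $\sigma$ of those of $W_i$. Hence $|v|\ge m_i$, and $v^{+i}$ lies in the room of $i$.

Only finitely many pairs $(i,v)$ have positive weight for some $p$. Each such pair becomes a request, with the list given for $i$ and $v$ and with depth $\omega_{iv}(p)d_i$. Fix one order of the requests by non-increasing cell area, and run the procedure with $B=20g\mu/\gamma^2$. Since $d_ir\hat w_i\hat h_i\le2rP_i$, the total volume is at most $10r\mu$. Lemma 4 gives $\int U\le10\mu$. Define

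$$p_i'=2m_i+\frac gB\int_{W_i}U. \tag{4}$$

The windows of one layer are disjoint, so the $p'_i$ of a layer sum to at most $\gamma^2/2+10g\mu/B=\gamma^2$. Thus (4) maps $\Pi$ continuously into itself. By Brouwer's theorem, it has a fixed point $p$.

For each active $i$, choose $v$ with $\omega_{iv}(p)=1$. If request $(i,v)$ were unassigned, we would have $U\ge B$ on at least $1/g$ of $v$. Then

$$p_i\ge2m_i+|v|-g\xi_i\ge2m_i+|W_i|-(g+1)\xi_i=m_i+|W_i|>p_i,$$

which is impossible. Give block $i$ the cell assigned to this request. The cell lies in its room, and the request has depth $d_i$.

It remains to bound the sum in property 4 of Lemma 4. A request $q=(i,v)$ on layer $l$ has $N_q\kappa_q\ge m_i/g$, so

$$\frac{f_q}{N_q}\le\frac{g\,\omega_{iv}\,d_i\kappa_q}{m_i}\le\frac{8gr\varphi_l}{\gamma^2}\,\omega_{iv}.$$

If it has positive depth and lists a cell containing $z$, then $z$ lies in the room of $i$. This happens for at most one block per layer. The sum is therefore at most $40gr\mu/\gamma^2$, and the stated bound follows. ■

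Our first application shows that thin blocks are necessary for the lower bound.

*Theorem 2:* If all blocks have aspect ratio at most $\rho$, then the optimum is $O((1+\mu)\log(2\rho))$, for any numbers of blocks and layers.

*Proof:* Take $r=1$ and make every block of positive density active. A family consists of the products $I\times J$ from a fixed pair of grids with a fixed ratio $|I|/|J|$. Such a family is laminar. The ratios $\hat w_i/\hat h_i$ lie in $[1/(2\rho),2\rho]$ and have the form $(\nu/\nu')N^k$, so $O(\log(2\rho))$ families suffice.

Wherever block $i$ has its lower-left corner in $W$, Lemma 3 encloses it in a cell of size $\hat w_i\times\hat h_i$. This cell lies in $W^{+i}$. One pair of grids serves at least $1/G^2$ of the corners in $W$, and we list its cells. Apply Lemma 5, put each active block inside its cell, and let $k$ be the number of families. ■

## IV. Complete Two-Phase Construction and Tight Bounds

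For general shapes, we use two phases. The first aligns each block with a coarse lattice along one axis. The second inserts white space so that few block sizes occur at any one coordinate.

*Theorem 3:* For every $r\ge1$, every stack with at most $n$ blocks, $n\ge2$, has optimum

$$O\Big(r^2\mu+(1+\mu)\Big(1+\frac{\log n}r\Big)\Big).$$

*Proof:* Call block $i$ on layer $l$ *faint* if $d_i\le128r^2\varphi_l/\gamma^2$. A point meets at most one block per layer, so faint blocks contribute $O(r^2\mu)$ in any legal placement. Any other block is *narrow* if $w_i\le1/n$. Failing that, it is *short* if $h_i\le1/n$, and otherwise it is active.

*Phase 1.* An active block has $m_i\ge32r^2w_ih_i\ge16r^2\hat w_i\hat h_i$. A rectangle $W$ of area at least $m_i$ therefore has width at least $4r\hat w_i$ or height at least $4r\hat h_i$. In the first case, we use *$x$-cells*

$$[\,jr\hat w_i,\ (j+1)r\hat w_i)\times J,\qquad j\in\mathbb Z,$$

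where $J$ is a grid interval of length $\hat h_i$. For each rounded width and each grid, the $x$-cells form a laminar family.

The first factors that lie inside the $x$-range of $W$ cover at least half of that range. For at least $1/G$ of the values $y$ in the $y$-range of $W$, one and the same grid supplies a $J\supseteq[y,y+h_i)$. The resulting products lie in $W^{+i}$ and cover at least $1/(2G)$ of $W$, so they form a valid list. In the second case, we use *$y$-cells*, defined symmetrically and kept in separate families.

Apply Lemma 5. Put each active block at the lower-left corner of its cell, and every other block in its room.

*Phase 2.* Regard the $x$-axis as time. For each distinct $x$-range $[t,t+r\hat w)$ of a chosen $x$-cell, create a job with release time $t$ and length $\hat w$. Attach the corresponding blocks to it. Attach each narrow block to a job of its own, with release time $x_i$ and length $w_i$.

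For a given $\hat w$, these ranges are disjoint and lie in $[0,2]$, so their jobs have total length at most $2/r$. The jobs of narrow blocks have total length at most 1. The total work is thus at most $\gamma M$, for a positive integer $M=O(1+(\log n)/r)$.

Order the jobs by release times $t_1\le t_2\le\cdots$, and let $\Delta_0=0$. Start job $q$ at the first time $t_q+\Delta_q\ge t_q+\Delta_{q-1}$ at which fewer than $M$ earlier jobs are running. Start times are non-decreasing, so at most $M$ jobs ever run together. The waiting intervals $[t_q+\Delta_{q-1},t_q+\Delta_q)$ are disjoint, and $M$ jobs run throughout them. Hence every $\Delta_q\le\gamma$.

Move each block attached to job $q$ right by $\Delta_q$. Its $x$-range now lies in the running interval of that job. Move every other block right by the delay of the last job released at or before its left edge, or by 0 if there is none.

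If one block's left edge is strictly left of another's, it moves no farther than the other does. Therefore legality is preserved, and disjoint $x$-ranges stay disjoint, even across layers. Repeat this construction along the $y$-axis for the $y$-cells and the short blocks. The outline now has side at most $1+5\gamma=1+\delta$.

Consider the blocks that cover a given point in the final placement. Before Phase 2, their ranges intersected pairwise on both axes, so they covered a common point $z$. Those that are attached to jobs belong to at most $M$ jobs per axis. Hence at most $2M$ of them are narrow or short. The active ones have cells that contain $z$ and belong to at most $2MG$ families. By Lemma 5, their total density is $O(M(1+\mu)+r^2\mu)$. ■

We can now combine the two bounds. Define the *price of topology* of a stack of positive power as its optimum divided by the least peak attainable in the same outline when each layer may be floorplanned again.

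*Theorem 4:* Fix $0<\delta\le1$. For all $n\ge2$ and $0<\mu\le1$,

$$T_\delta(n,\mu)=\Theta\big(1+(\mu\log^2n)^{1/3}\big).$$

Among stacks with at most $n$ blocks and any total power, the worst price of topology is $\Theta(\log^{2/3}n)$. If aspect ratios are at most $\rho$, it is $O(\log(2\rho))$.

*Proof:* The first claim follows from Corollary 1 and from Theorem 3 with $r=((\log n)/\mu)^{1/3}$.

Let $T^*$ be the least peak with free topologies. Then $T^*\ge\max_id_i$, and $T^*\ge\mu/4$ by averaging over the outline. Dividing all densities by $4T^*$ leaves the price unchanged. It makes the densities and the total power at most 1, and the free optimum $1/4$. The first claim and Theorem 2 now give the two upper bounds on the price.

For the lower bound, take the stack of Corollary 1 with $\mu=1$. Its optimum is $\Omega(\log^{2/3}n)$. It has $L\le b^2/2$, and $3/Q\le\delta$ for large $n$. Part 2 of Theorem 1 then gives $T^*=1$. ■

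## V. Conclusion

We determined the worst-case limit of white space redistribution in the vertical heat flow model, for a fixed enlargement of the outline and normalized total power at most 1. A bounded peak can be guaranteed exactly when the total power is $O(1/\log^2n)$. Above that threshold, the guarantee degrades as a cube root. The obstruction is geometric, so no better layer order, wider motion range, or joint optimization of all layers can remove it.

The examples are very large and use very thin blocks, and Theorem 2 shows that thin blocks are unavoidable. We have not treated lateral heat flow. The upper bounds rely on Brouwer's theorem, and it remains open whether such placements can be found in polynomial time.
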